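# How Many Benders Cuts Are Needed? A Sharp Exponent for Random Corner Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Bergthaller proposed starting Benders's method from cuts that are binding at the linear programming optimum, and left open how many such cuts are needed. We study this question for the corner relaxation, with $p$ basic integer variables and any number of nonbasic ones.

Take any linear subproblem with positive reduced costs. Let the basis lattice be Haar-random, and let the other integer columns and the right-hand side be uniform modulo this lattice. Then with high probability $O(p^4 2^{p/2})$ cuts prove optimality, and a suitably started Benders procedure generates no more. The exponent $p/2$ cannot be lowered.

For the least-squares subproblem only the right-hand side has to be random. With high probability $2^{p/2+o(p)}$ cuts suffice. This holds for every lattice if all integer variables are basic, and otherwise for every integer matrix whose entries have length polynomial in $p$. By comparison, the tight worst-case bound for $n$ integer variables, due to Doignon, Bell and Scarf, is $2^n$.

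## 1. Introduction

We are concerned with the problem

$$(P)\qquad \min\{cx+gy \mid Ax+Dy=b,\ x\ge 0,\ 0\le y\le q,\ y\in\Omega\},$$

where $A$ has full row rank and $\Omega\subset\mathbb Z^n$ is finite. Benders [5] replaces (P) by a master problem, in which $w$ is minimized over the admissible $y$ subject to the cuts

$$w\ge gy+u(b-Dy),\qquad 0\ge v(b-Dy).$$

Here $u$ runs through the extreme points and $v$ through the extreme directions of $U=\{u\mid uA\le c\}$.

The standard procedure keeps only some of the cuts. It solves the resulting integer program and stops if the solution $(w,y)$ carries the true cost of $y$. Otherwise it adds a cut that is exact at $y$, or one that excludes $y$ if $y$ is infeasible, and repeats.

Each iteration costs an integer program, so the choice of initial cuts matters. McDaniel and Devine [16] found that the cuts produced while solving the linear programming relaxation often leave little to do. This led Balas and Bergthaller [2] to characterize the cuts that are binding at the linear programming optimum. If $p$ components of $y$ are basic there, then $p+1$ of these cuts determine the linear optimum, and [2] gives $2^p$ as a bound on their total number. Its authors report that the number needed for the integer optimum seems nearer to $p+1$, and they leave the best size of the initial set to experiment. Cuts derived from a basis have recently been taken up again in [18].

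The worst case is well understood. By the theorem of Doignon [9], Bell [4] and Scarf [22], the minimum of a convex function over $\mathbb Z^n$ can be certified by $2^n$ cuts; see [3]. All $2^n$ are needed for the squared distance from $(\frac12,\dots,\frac12)$, as in the example of [12]. If $n$ is unrestricted, no bound in terms of $p$ holds for all instances. In particular, the count $2^p$ in [2] can fail (Section 6).

The observation in [2], however, concerns most instances. Results of that kind are known for branch and bound [8], but we know of none that improves the exponent of the Doignon–Bell–Scarf bound.

In this paper we determine the exponent for random corner problems, which are defined in Section 2.

- In Section 3 the subproblem is an arbitrary linear one with positive reduced costs, and $D$ and $b$ are random. We construct $O(p^42^{p/2})$ initial cuts after which, with high probability, $O(p^42^{p/2})$ iterations finish the problem. The bounds do not depend on $n$ or on the number of binding cuts.
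- In Section 4 we show that no choice of cuts achieves a smaller exponent for all subproblems. Even simple recourse, which has exactly $2^p$ binding cuts, requires $1.256^p$ of them on most lattices when $p$ is large.
- In Section 5 we treat the least-squares subproblem with only $b$ random. It follows that for *every* lattice in $\mathbb R^p$ and most targets, the closest lattice vector is certified by $2^{p/2+o(p)}$ cuts.

The nearest precedent for the exponent that we know of is in lattice cryptography. There, volumes of polytopes circumscribed about a ball are used, under the Gaussian heuristic, to approximate Voronoi cells by about $2^{p/2}$ halfspaces [14].

## 2. The Binding Constraints and the Corner Problem

Let $x',y'$ be the basic and $x'',y''$ the nonbasic variables at an optimal basis of the linear programming relaxation, with $y'\in\mathbb R^p$. After complementing the variables at their upper bounds, the tableau reads

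$$\begin{aligned} w&=\bar w+\bar c x''+\bar g y'',\\ x'+A_1x''+D_1y''&=\bar x',\\ y'+\bar Ax''+Ty''&=\bar y' , \end{aligned}\tag{1}$$

where $\bar g\ge0$ and $\bar A$ has rank $p$. We assume $\bar x'>0$ and $\bar c>0$.

A dual feasible vector $(u_1,u)$ for (1) has $u_1\le0$, and its cut takes the value $\bar w+u_1\bar x'$ at the linear optimum. So the cut is binding exactly when $u_1=0$, and the same holds for directions. Hence the binding cuts are the Benders cuts of the problem in which the rows of $x'$ are deleted. Letting $y'$ range over $\mathbb Z^p$ as well gives a corner relaxation in the sense of Gomory [10].

We drop the constant $\bar w$, allow the $p$ remaining rows to be multiplied by a nonsingular matrix, and reuse the letters $A,c,D,b,U$ for the reduced data. The *corner problem* is then

$$(C)\qquad V(b)=\min\{g_y+\varphi(z_y)\mid y=(y',y'')\in\mathbb Z^p\times\Omega''\},\qquad z_y=b-Dy .$$

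Here $p\ge2$, $D=(G,T)$ with $G$ nonsingular, and $\Omega''\subset\mathbb Z^{n-p}$ is finite. The cost $g_y$ may be any function of $y''$ with minimum $0$. We call $z_y$ the *residual* of $y$, and consider two cases.

*Linear case.* Here $\varphi(z)=\min\{cx\mid Ax=z,\ x\ge0\}$, with $c>0$ and $A$ of rank $p$. The cuts are $w\ge g_y+uz_y$ for $u\in U$, and $0\ge vz_y$ for $vA\le0$. A cut is *extreme* if it comes from an extreme point or extreme direction of $U$.

*Quadratic case.* Here $\varphi(z)=|z|^2$. The cuts are $w\ge g_y+2uz_y-|u|^2$ for $u\in\mathbb R^p$.

In both cases the sublevel sets of $\varphi$ are the dilates of the convex body $K=\{z\mid\varphi(z)\le1\}$. In the linear case $K$ is the convex hull of $0$ and the scaled columns $a_j/c_j$.

A set of cuts is *sufficient* if the master problem with these cuts has value $V(b)$. We write $\kappa$ for the least size of a sufficient set.

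**Remark 1.** Suppose an optimal solution of (C) satisfies the conditions that were dropped. Then (P) has value $\bar w+V(b)$, and every sufficient set for (C) is a sufficient set of binding cuts for (P).

Let $\Lambda=G\mathbb Z^p$. The number $\kappa$ depends on $b$ and on the columns of $T$ only modulo $\Lambda$. We call a vector *uniform* if it is uniformly distributed on $\mathbb R^p/\Lambda$. We call $\Lambda$ *Haar-random* if it follows the $SL_p(\mathbb R)$-invariant probability measure on lattices of determinant one. For such $\Lambda$, measurable $f\ge0$ and $1\le k<p$, the mean value formula of Siegel [23] and Rogers [20] states that

$$\mathbb E\sum f(\ell_1,\dots,\ell_k)=\int f ,\tag{2}$$

where the sum is over linearly independent $k$-tuples in $\Lambda$.

## 3. An Initial Constraint Set for Benders's Algorithm

This section deals with the linear case. Fix $0<\lambda<1$ and put

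$$\alpha=\frac{(1-\lambda^2)^{(p+1)/2}}{2(p+1)} .$$

For a convex body $Q$, let $M(Q)$ be the set of barycenters of the measurable functions $f:Q\to[0,1]$ with $\int f=\alpha\operatorname{vol}Q$. This is the Ulam floating body of [13]. It is compact and convex, and a linear function $hz$ attains its maximum over $M(Q)$ at the barycenter of the cap $Q\cap\{hz\ge s\}$ of volume $\alpha\operatorname{vol}Q$. Our first lemma uses symmetrization in the manner of [15] and [19].

**Lemma 1.** *We have $\operatorname{vol}M(Q)\ge\lambda^p\operatorname{vol}Q$.*

*Proof.* Write points as $(\zeta,s)\in\mathbb R^{p-1}\times\mathbb R$. Let $Q_0$ be the Steiner symmetral of $Q$ about the hyperplane $s=0$, and let $Q'$ be the mirror image of $Q$. Let $m(\zeta)$ be the height of the midpoint of the chord of $Q$ over $\zeta$.

The maps $(\zeta,s)\mapsto(\zeta,s\pm m(\zeta))$ preserve volume and carry $Q_0$ onto $Q$ and $Q'$. They move the barycenter of any function on $Q_0$ vertically, by opposite amounts. Apply this to two functions whose barycenters are the ends of a vertical chord of $M(Q_0)$, of length $l$. The chords of $M(Q)$ and $M(Q')$ on the same line then have lengths at least $l+\Delta$ and $l-\Delta$ for some $\Delta$. They are mirror images, so both have length at least $l$. Hence $\operatorname{vol}M(Q_0)\le\operatorname{vol}M(Q)$.

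Some sequence of Steiner symmetrals of $Q$ converges to a ball, and $M(Q)$ depends continuously on $Q$. It therefore remains to treat the unit ball $B$. Its cap $\{z_1\ge\lambda\}$ has relative volume at least

$$\tfrac12\int_\lambda^1 s(1-s^2)^{(p-1)/2}\,ds=\alpha ,$$

and so $M(B)\supseteq\lambda B$. Q.E.D.

**Modified Benders Algorithm**

*Step 0.* Take a simplex of largest volume in $K$ and dilate it by $-p$ about its centroid. The result $Q$ contains $K$, and $\operatorname{vol}Q\le p^p\operatorname{vol}K$.

*Step 1.* If $\operatorname{vol}Q\le\lambda^{-p}\operatorname{vol}K$, go to Step 2. Otherwise add to $Q$ an inequality, valid for $K$, that removes at least the fraction $\alpha/e$ of its volume. Repeat Step 1.

*Step 2.* For each inequality $hz\le h_0$ of $Q$, write $(h,h_0)$ as a nonnegative combination of at most $p+1$ vectors $(u,1)$ and $(v,0)$, with $u$ and $v$ extreme. Generate the corresponding cuts.

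*Step 3.* Run the standard procedure, starting from these cuts.

**Lemma 2.** *Steps 1 and 2 can be carried out, and they produce at most $6p^4(1-\lambda^2)^{-(p+1)/2}$ cuts.*

*Proof.* Suppose $\operatorname{vol}Q>\lambda^{-p}\operatorname{vol}K$. By Lemma 1, $M(Q)\not\subseteq K$. So some inequality $hz\le h_0$, valid for $K$, is violated by the barycenter of a cap of $Q$ of volume $\alpha\operatorname{vol}Q$. By Grünbaum's theorem [11], a halfspace containing the barycenter of a convex body contains at least $1/e$ of its volume. The inequality therefore qualifies for Step 1.

Since $Q$ always contains $K$, at most $(e/\alpha)\,p\ln p$ inequalities are added. As $e\ln p\le p$, the final $Q$ has at most $4p^3(1-\lambda^2)^{-(p+1)/2}$ inequalities.

Each $(h,h_0)$ lies in the pointed cone $\{hA\le h_0c,\ h_0\ge0\}$. The extreme rays of this cone are spanned by the vectors $(u,1)$ and $(v,0)$ of Step 2, so Carathéodory's theorem applies. Finally, $p+1\le 3p/2$. Q.E.D.

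Given $0<\delta<1$, define $t>0$ by

$$\frac{\operatorname{vol}K}{\det\Lambda}\sum_{y''\in\Omega''}(t-g_y)_+^p=\frac1\delta .\tag{3}$$

**Theorem 1.** *Consider the linear case, with arbitrary $A$, $c$, $\Omega''$ and costs $g_y$ as in Section 2. Given $\Lambda$, let $b$ and the columns of $T$ be independent and uniform. Assume that either*

*(a) $\Lambda$ is Haar-random, or*

*(b) $\Lambda$ is fixed and $t(K-K)\cap\Lambda=\{0\}$.*

*Then with probability at least $1-2\delta$, Step 3 solves (C) with at most $1+\delta^{-2}\lambda^{-p}$ master problems.*

*Proof.* Let $X$ count the $y$ with $g_y<t$ and $z_y\in(t-g_y)K$. Let $X'$ be the same count with the final polytope $Q$ in place of $K$. Since $b$ is uniform, (3) gives

$$\mathbb E(X\mid\Lambda)=1/\delta,\qquad \mathbb EX'\le\lambda^{-p}/\delta .$$

Write $X=\sum X_{y''}$, according to the value of $y''$. Given $\Lambda$, the residues of $b-Ty''$ are uniform and pairwise independent, because a nonzero integer combination of the columns of $T$ is uniform. Hence $\operatorname{Var}X=\sum\operatorname{Var}X_{y''}$.

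In case (b), each $X_{y''}$ is $0$ or $1$, so its variance is at most its mean. In case (a), put $S=(t-g_y)K$. By (2),

$$\mathbb EX_{y''}^2=\mathbb E\sum_{\ell\in\Lambda}\operatorname{vol}\big(S\cap(S+\ell)\big)=\operatorname{vol}S+(\operatorname{vol}S)^2,$$

so the variance equals the mean. In both cases $\operatorname{Var}X\le1/\delta$.

By the inequalities of Chebyshev and Markov, with probability at least $1-2\delta$ we have both $X\ge1$ and $X'\le\delta^{-2}\lambda^{-p}$. The first of these gives $V(b)\le t$.

Now let $(w,y)$ satisfy the initial cuts. Then $hz_y\le h_0(w-g_y)$ for every inequality of $Q$. Since $Q$ is bounded and has interior points, this means that $w\ge g_y$ and $z_y\in(w-g_y)Q$. In particular every master problem attains its minimum.

An optimal solution of a master problem has $w\le V(b)\le t$. Moreover $0\in Q$, and almost surely no residual is zero. Its $y$ is therefore one of those counted by $X'$. The procedure stops at the latest when some $y$ occurs twice. Q.E.D.

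**Corollary 1.1.** *Under the hypotheses of Theorem 1, with probability at least $1-2\delta$,*

$$\kappa\le(9p^4+\delta^{-2})\,2^{p/2},$$

*and the algorithm with $\lambda^2=\frac12$ generates a sufficient set of at most this many extreme cuts.*

*Proof.* Add the bounds of Lemma 2 and Theorem 1, noting that the last iteration adds no cut. Q.E.D.

**Discussion.** Fix $\lambda$ and $\delta$, and ignore polynomial factors. The bound $N$ on the initial cuts and the bound $I$ on the iterations then satisfy

$$N^{-2/p}+I^{-2/p}=1 .$$

Their sum is smallest at $N=I=2^{p/2}$.

The initial cuts depend only on $A$, $c$ and $\lambda$, and no integer program is solved to find them. We make no claim about the running time of Step 1.

For fixed $K$, $G$ and $\delta$, hypothesis (b) holds once enough points of $\Omega''$ have small cost, since $t$ is then small. In the situation of Remark 1, the same proof bounds the number of iterations on (P).

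## 4. A Lower Bound

Let $\theta=(\operatorname{vol}K/\operatorname{vol}\mathcal E)^{1/p}$, where $\mathcal E$ is the ellipsoid of largest volume in $K$. The next theorem allows all cuts, extreme or not. The count of lattice points in small balls follows an argument used in list decoding [24].

**Theorem 2.** *Let $n=p$, let $\Lambda$ be Haar-random, and let $b$ be uniform. Fix $0<\varepsilon<1$. In both the linear and the quadratic case,*

$$\kappa\ge(1-\varepsilon)^p\,(1+\theta^{-2})^{p/2}$$

*with probability tending to $1$ as $p\to\infty$, uniformly in $K$.*

*Proof.* Let $R=b-\Lambda$ be the set of residuals, and let $r$ be the radius of the ball of volume one. Put

$$\eta=\varepsilon/4,\qquad \sigma=(1-\eta)/\theta,\qquad \rho^2=\sigma^2+(1-2\eta)^2 .$$

Then $\rho\ge(1-2\eta)(1+\theta^{-2})^{1/2}$. If $\rho\le1+\eta$, the asserted bound is less than $1$. So assume $\rho>1+\eta$.

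Let $K'$ be the sublevel set of $\varphi$ of volume $(1-\eta)^p$. With probability tending to $1$ it misses $R$, and then $\varphi<V(b)$ on $K'$. The residuals that a given cut excludes, or to which it assigns a value of at least $V(b)$, lie in a halfspace disjoint from $K'$. Thus $\kappa$ such halfspaces cover $R$.

The law of $R$ is invariant under affine maps of determinant one. We may therefore assume that $K'$ contains the ball $B(0,\sigma r)$. Each of our halfspaces then lies in $\{hz\ge\sigma r\}$ for some unit vector $h$. Its intersection with $B(0,\rho r)$ lies in the ball $B(\sigma rh,(1-2\eta)r)$.

Choose an $\eta r$-net of $B(0,r)$ with at most $(3/\eta)^p$ points. Each ball just described lies in a ball of radius $(1-\eta)r$ about a net point. Fix $k=k(\eta)$ with $(3/\eta)(1-\eta)^{k+1}\le\frac12$.

By (2), the expected number of affinely independent $(k+1)$-tuples of $R$ in a given ball of radius $(1-\eta)r$ is $(1-\eta)^{p(k+1)}$. So with probability at least $1-2^{-p}$, the points of $R$ in each net ball span a flat of dimension less than $k$. Again by (2), with probability at least $1-2^{-p}$ the points of $R$ are at least $r/2$ apart. A packing argument within the flat shows that each net ball then holds at most $5^k$ points of $R$.

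The number of points of $R$ in $B(0,\rho r)$ has mean and variance $\rho^p$, as in the proof of Theorem 1. With probability tending to $1$ it is at least $\rho^p/2$. Hence $\kappa\ge\rho^p/(2\cdot5^k)$, which exceeds the asserted bound for large $p$. Q.E.D.

**Corollary 2.1.** *In the model of Theorem 2, the following hold with probability tending to $1$.*

*(i) In the quadratic case, and for suitable linear subproblems, $\kappa\ge2^{p/2-o(p)}$.*

*(ii) For simple recourse, $A=(I,-I)$ and $c=(1,\dots,1)$, which has exactly $2^p$ extreme cuts,*

$$1.256^p\le\kappa\le10p^42^{p/2}.$$

*Proof.* In the quadratic case $\theta=1$. If $c=(1,\dots,1)$ and the columns of $A$ form a $(1/p)$-net of the unit sphere, then $\theta\to1$.

In (ii), $U$ is a cube and $K$ is the cross-polytope, of volume $2^p/p!$ and inradius $p^{-1/2}$. Hence $\theta^2\le 2e/\pi+o(1)$, and $(1+\pi/(2e))^{1/2}>1.256$. The upper bound is Corollary 1.1 with $\delta=p^{-2}$. Q.E.D.

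## 5. Quadratic Subproblems and Arbitrary Lattices

Theorem 1 uses the fact that a body of moderately large volume is likely to contain a residual. This fails for fixed lattices. A random translate of $\mathbb Z^p$, for example, usually misses a ball of exponentially large volume. In the quadratic case the exponent nevertheless survives.

**Theorem 3.** *Consider the quadratic case, with fixed $D$, $\Omega''$ and costs $g_y$, and let $b$ be uniform. Assume that either*

*(a) $n=p$, with $G$ any nonsingular real matrix, or*

*(b) $n$ is arbitrary, and $D$ is an integer matrix whose entries have at most $\exp(p^{1/6})$ binary digits.*

*Then for every $\varepsilon>0$ and $p\ge p_0(\varepsilon)$, we have $\kappa\le(2+\varepsilon)^{p/2}$ with probability at least $1-2/p$.*

Throughout this section, $0<\varepsilon<1$ is fixed, $a=(2+\varepsilon)^{1/2}$, and $p$ is large in terms of $\varepsilon$ alone.

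Define the *excess* of $y$ as $e_y=g_y+|z_y|^2-V(b)$. The cut $u$ assigns to $y$ a value of at least $V(b)$ exactly when

$$|z_y-u|^2\le e_y .\tag{4}$$

We then say that $u$ *covers* $y$. A set of cuts is sufficient if it covers every $y$. Note also that for all $y$ and $h$,

$$V(b+h)\le V(b)+e_y+2z_yh+|h|^2 .\tag{5}$$

The plan is as follows. A set of residuals that is hard to cover has large Gaussian width (Lemma 4). By (5), this forces $V$ to bend downward around $b$. A periodic function can do so only at a few points (Lemma 6).

For finite $E\subset\mathbb R^p$, put $\omega(E)=\mathbb E\max_{z\in E}\xi z$, where $\xi$ is a standard Gaussian vector. We use three known facts.

- **(F1)** If $E$ contains $m$ points at mutual distances at least $d$, then $\omega(E)\ge(1-o(1))\,d\sqrt{\ln m}$ as $m\to\infty$. This follows from the Sudakov–Fernique comparison with independent Gaussian variables; see [6].
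- **(F2)** If $f$ is $L$-Lipschitz, then $\mathbb E\,e^{s(f(\xi)-\mathbb Ef(\xi))}\le e^{s^2L^2/2}$ for all real $s$; see [6].
- **(F3)** For large $p$ and $r\ge1$, a ball of radius $r$ can be covered by at most $p^3r^p$ unit balls (Rogers [21]).

The first lemma is a density form of Jung's theorem, proved by dependent random choice.

**Lemma 3.** *Let $Y_0,\dots,Y_k$, $k\ge2$, be independent with a common law that gives mass at most $\gamma$ to every ball of radius $r$. Put $d=\sqrt2(1-1/k)r$. Then*

$$\Pr(|Y_0-Y_1|\le d)\le\big((k+1)\gamma\big)^{1/k}.$$

*Proof.* Call this probability $\eta$. By Jensen's inequality, with probability at least $\eta^k$ we have $|Y_0-Y_i|\le d$ for all $i\ge1$. On this event, with $\bar Y$ the mean of $Y_1,\dots,Y_k$,

$$|Y_0-\bar Y|^2+\frac1k\sum_{i\ge1}|Y_i-\bar Y|^2\le d^2 .$$

So $|Y_i-\bar Y|\le d/\sqrt2$ for some $i\ge0$. Then $Y_i$ is within $r$ of the mean of the $Y_j$ with $j\ne0,i$. By independence, each of these $k+1$ events has probability at most $\gamma$. Q.E.D.

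Next we prove a dimension-dependent form of Sudakov's minoration. Forms with unspecified constants are known [17], and related entropy inequalities appear in [1]. Here the exact constant is needed.

**Lemma 4.** *Let $E$ be a nonempty finite set in a ball of radius $2p$. Suppose that no unit ball contains more than the fraction $a^{-p}$ of $E$. Then some $E'\subseteq E$ satisfies*

$$\omega(E')\ge(1+\varepsilon/3)\sqrt p,\qquad \operatorname{diam}E'\le p^{-1/5}\,\omega(E').\tag{6}$$

*Proof.* Let $\mu(\rho)$ be the largest fraction of $E$ in a ball of radius $\rho$.

Suppose first that $\mu(p^{1/4})<\exp(-p^{2/3})$. Since $\mu(2p)=1$, there is a $\rho\ge p^{1/4}$ with $\mu(2\rho)\ge\exp(p^{3/5})\mu(\rho)$. Let $E'$ be the part of $E$ in a heaviest ball of radius $2\rho$. A maximal $\rho$-separated subset of $E'$ has at least $\exp(p^{3/5})$ points. By (F1), $\omega(E')\ge(1-o(1))\rho p^{3/10}$, and (6) follows.

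Otherwise, let $E'$ be the part of $E$ in a heaviest ball of radius $p^{1/4}$. Now the first inequality of (6) implies the second. By (F3), a ball of radius $r\ge1$ contains at most the fraction

$$\exp(2p^{2/3})\,(r/a)^p\tag{7}$$

of $E'$. Put

$$m=\lceil e^{\sqrt p}\rceil,\qquad \tau=\ln(pm),\qquad r_j=a\exp\!\big(-(j\tau+p^{3/4})/p\big),$$

and let $J$ be the first index with $r_J<1$.

Take independent standard Gaussian vectors $\xi_0,\dots,\xi_{J-1}$. Set $E_0=E'$, and let $E_{j+1}$ consist of the $\lceil e^{-\tau}|E_j|\rceil$ points $z\in E_j$ with the largest values of $\xi_jz$. Let $q_j$ be the least of these values. We claim that, uniformly for $j<J$,

$$\mathbb E\,q_j\ge(1-o(1))\,r_j\sqrt{2\tau}.\tag{8}$$

To prove this, condition on $E_j$, which is independent of $\xi_j$. We have $|E_j|\ge e^{-j\tau}|E'|$. So by (7), a ball of radius $r_j$ contains at most the fraction $\exp(-p^{3/4}/2)$ of $E_j$.

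Draw $Y_1,\dots,Y_m$ uniformly from $E_j$, independently of each other and of $\xi_j$. Apply Lemma 3 with $k=\lceil p^{1/8}\rceil$. A given pair is within $\sqrt2(1-1/k)r_j$ with probability at most $\exp(-p^{5/8}/3)=o(m^{-2})$. Hence with probability $1-o(1)$ no pair is that close. Gaussian width is nonnegative and $\ln m=(1-o(1))\tau$, so (F1) gives

$$\mathbb E\max_i\xi_jY_i\ge(1-o(1))\,r_j\sqrt{2\tau}.$$

On the other hand, fewer than $e^{-\tau}|E_j|$ points of $E_j$ have $\xi_jz>q_j$. Given $\xi_j$, the maximum therefore exceeds $q_j$ with probability at most $me^{-\tau}=1/p$, and by at most $2p^{1/4}|\xi_j|$. Thus $\mathbb E\max_i\xi_jY_i\le\mathbb Eq_j+o(1)$, which proves (8).

The vector $\xi=\sum r_j\xi_j/(\sum r_j^2)^{1/2}$ is standard Gaussian. Every point $z$ of the nonempty set $E_J$ satisfies $\xi_jz\ge q_j$ for all $j<J$. Therefore

$$\omega(E')\ge\frac{\sum r_j\,\mathbb Eq_j}{(\sum r_j^2)^{1/2}}\ge(1-o(1))\Big(2\tau\sum_{j<J}r_j^2\Big)^{1/2}.$$

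Since $r_j^2-r_{j+1}^2\le(2\tau/p)r_j^2$, we have

$$2\tau\sum_{j<J}r_j^2\ge p(r_0^2-r_J^2)\ge p(1+\varepsilon-o(1)).$$

As $\sqrt{1+\varepsilon}>1+\varepsilon/3$, (6) follows. Q.E.D.

The next lemma is the sliding paraboloid argument behind the Alexandrov–Bakelman–Pucci estimate [7]. Let $\Gamma$ be the set of $b$ for which the optimal residual $z^*$ is unique and

$$|z_y-z^*|\le2p\sqrt{e_y}\quad\text{for all }y.\tag{9}$$

**Lemma 5.** *For uniform $b$, $\Pr(b\in\Gamma)\ge1-1/p$.*

*Proof.* The function $V$ is continuous and $\Lambda$-periodic. Given $x\in\mathbb R^p$, let $b$ minimize $V(b)+p^2|b-x|^2$. By (5), for all $y$ and $h$,

$$e_y+2\big(z_y+p^2(b-x)\big)h+(1+p^2)|h|^2\ge0 .$$

Minimizing over $h$ gives $|z_y-p^2(x-b)|^2\le(1+p^2)e_y$. Hence $z^*=p^2(x-b)$ and $b\in\Gamma$.

So the map $b\mapsto b+z^*/p^2$ takes $\Gamma$ onto the whole torus $\mathbb R^p/\Lambda$. On each region where a given $y$ is optimal, it is a homothety of ratio $1+p^{-2}$. Therefore $\Pr(\Gamma)\ge(1+p^{-2})^{-p}\ge1-1/p$. Q.E.D.

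**Lemma 6.** *Let $F$ be positive, continuous and $\Lambda$-periodic. Let $W$ be a centered Gaussian vector with covariance $2sI$, and let $\eta>0$. The set of $b$ for which some $h\in\mathbb R^p$ satisfies*

$$\mathbb E_W\big[F(b+W)e^{-hW}\big]\le\eta F(b)$$

*has uniform measure at most $\eta$.*

*Proof.* Write $W=W_1+W_2$, with independent Gaussian terms of covariance $sI$. Put

$$F_1(x)=\mathbb EF(x+W_2),\qquad \Psi(b)=F(b)\,\mathbb E\big[1/F_1(b+W_1)\big].$$

The substitution $x=b+W_1$ shows that $\Psi$ has mean $1$ on the torus. By the Cauchy–Schwarz inequality,

$$e^{s|h|^2}=\big(\mathbb Ee^{-hW_1}\big)^2\le\frac{\Psi(b)}{F(b)}\;\mathbb E\big[F(b+W)e^{-2hW_1}\big].$$

Now $2W_1=W+(W_1-W_2)$, and these two terms are independent. The last expectation therefore equals $e^{s|h|^2}\,\mathbb E[F(b+W)e^{-hW}]$. So $\Psi(b)\ge1/\eta$ on the set in question, and Markov's inequality applies. Q.E.D.

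**Lemma 7.** *Fix $s>0$. For all $b\in\Gamma$ outside a set of measure at most $\exp(-\varepsilon p^{1/5}/2)$, there are at most $p^6a^p$ cuts that cover every $y$ with*

$$s/(1+1/p)\le\sqrt{e_y}\le s .$$

*Proof.* After scaling the data we may take $s=1$. By (9), the set $S=\{z_y\mid e_y\le1\}$ lies in a ball of radius $2p$. A maximal $(1/p)$-separated subset $S_0$ of $S$ has at most $(4p^2+1)^p$ points.

Suppose that every nonempty $E\subseteq S_0$ has more than the fraction $a^{-p}$ of its points in some unit ball. The greedy method then covers $S_0$ with at most $p^2a^p$ unit balls. The concentric balls of radius $1+1/p$ cover $S$. By (F3), $S$ is covered by at most $p^6a^p$ balls of radius $(1+1/p)^{-1}$. By (4), their centers are the required cuts.

Otherwise, Lemma 4 gives $E'\subseteq S$ satisfying (6). We show that this is rare. Take $z_0\in E'$, and put $W=\xi/\sqrt p$, $\beta=p^{1/5}$ and

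$$Z=\frac{(1+\varepsilon/3)\sqrt p}{\omega(E')}\;\max_{z\in E'}\,(z_0-z)W .$$

Then $\mathbb EZ=1+\varepsilon/3$, and $Z$ is a $(2/\beta)$-Lipschitz function of $\xi$. The maximum is nonnegative and its coefficient is at most $1$. So (5) gives

$$V(b+W)-V(b)-2z_0W\le1+|W|^2-2Z .$$

We have $\mathbb Ee^{2\beta|W|^2}=(1-4\beta/p)^{-p/2}=e^{2\beta+O(1)}$. By (F2), $\mathbb Ee^{-4\beta Z}\le e^{-4\beta(1+\varepsilon/3)+O(1)}$. The Cauchy–Schwarz inequality yields

$$\mathbb E\exp\!\big(\beta\,[V(b+W)-V(b)-2z_0W]\big)\le e^{-2\varepsilon\beta/3+O(1)}\le e^{-\varepsilon\beta/2}.$$

Now apply Lemma 6 with $F=e^{\beta V}$ and $h=2\beta z_0$. Q.E.D.

*Proof of Theorem 3.* Let $b\in\Gamma$. The cut $u=z^*$ covers every $y$ with $z_y=z^*$. We show that after $O(p^2)$ further cuts, all remaining values of $\sqrt{e_y}$ lie in a few intervals that do not depend on $b$.

*Case (a).* Put $\Lambda_0=\{0\}$. For $k=1,\dots,p$, let $\ell_k$ be a shortest vector of $\Lambda\setminus\Lambda_{k-1}$, and let $\Lambda_k=\Lambda\cap\operatorname{span}(\ell_1,\dots,\ell_k)$.

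Let $o_k$ be the point of the flat $z^*+\operatorname{span}\Lambda_k$ nearest to the origin, and put $\rho_k=|z^*-o_k|$. Residuals in this flat have $e_y=|z_y-o_k|^2-\rho_k^2$. So $z^*$ is a nearest point of $z^*+\Lambda_k$ to $o_k$, and $\rho_k\le p|\ell_k|$.

Take the $2k$ cuts $u=o_k\pm\rho_kf_i$, where $f_1,\dots,f_k$ is an orthonormal basis of $\operatorname{span}\Lambda_k$. By (4), they cover each residual in the flat with $|(z_y-o_k)f_i|\ge\rho_k$ for some $i$. The other residuals in the flat have $e_y\le p\rho_k^2$. Together with (9), this shows that an uncovered $y$ with $z_y-z^*\in\Lambda_k\setminus\Lambda_{k-1}$ satisfies

$$|\ell_k|/(2p)\le\sqrt{e_y}\le p^{3/2}|\ell_k| .$$

*Case (b).* Let $L=\exp(p^{1/6})$ and $r=\sqrt{V(b)}$. Choosing $y''$ of cost $0$ and rounding $y'$ shows that $r\le p^{3/2}2^L$.

Take the cut $u=0$ and the $2p$ cuts $u=\pm rf_i$, where the $f_i$ are the unit coordinate vectors. They cover every $y$ with $g_y\ge r^2$ or $\|z_y\|_\infty\ge r$. The other $y$ have $e_y\le pr^2$. Distinct residuals differ by an integer vector. So by (9), an uncovered $y$ satisfies

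$$1/(2p)\le\sqrt{e_y}\le p^22^L .$$

In either case these ranges are contained in at most $\exp(2p^{1/6})$ fixed intervals of the form $[s/(1+1/p),\,s]$. Apply Lemma 7 to each. By Lemma 5, the total probability of failure is at most

$$1/p+\exp(2p^{1/6}-\varepsilon p^{1/5}/2)\le2/p .$$

The number of cuts used is at most $O(p^2)+\exp(2p^{1/6})\,p^6a^p\le(2+2\varepsilon)^{p/2}$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. Q.E.D.

**Corollary 3.1.** *Let $\varepsilon>0$ and $p\ge p_0(\varepsilon)$, and let $\Lambda$ be any full-rank lattice in $\mathbb R^p$. For all $b$ outside a fraction $2/p$ of the torus, the ball about $b$ of radius $\operatorname{dist}(b,\Lambda)$ lies in a polyhedron with at most $(2+\varepsilon)^{p/2}$ facets and no lattice point in its interior.*

*Proof.* Take a sufficient set of cuts from Theorem 3(a), and intersect the halfspaces $\{x\mid 2u(b-x)-|u|^2\le V(b)\}$. Q.E.D.

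By Corollary 2.1(i), the number $2$ in the bound $(2+\varepsilon)^{p/2}$ cannot be lowered. We do not know whether Theorem 3(a) holds for every convex $\varphi$. For general linear subproblems we have proved the bound only in the random models of Theorem 1.

## 6. Numerical Example

We close with an example showing that exceptional instances must be allowed in any bound that depends on $p$ alone. Take the linear case with $p=2$, $G=100I$, $b=(2,1)$, and

$$A=\begin{pmatrix}1&0&-1&0&1\\0&1&0&-1&1\end{pmatrix},\qquad c=(2,2,2,2,3),\qquad T=\begin{pmatrix}1&3&3&1\\-1&0&2&2\end{pmatrix}.$$

Let $\Omega''$ consist of $0$ and the four unit vectors, and let $g_y=(0,1,1,1)y''$.

The linear programming relaxation has the nondegenerate optimal basic solution $x=0$, $y'=(0.02,0.01)$, $y''=0$. The dual polyhedron is the pentagon

$$U=\{u\mid |u_1|\le2,\ |u_2|\le2,\ u_1+u_2\le3\}.$$

All five extreme cuts are binding, although $2^p=4$. Thus Corollary 2.1 of [2] does not hold as stated.

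Since $\varphi(z)\ge2\|z\|_\infty$, any solution with $y'\ne0$ costs at least $196$. The solutions with $y'=0$ are as follows.

| $y''$ | $z_y$ | $g_y$ | maximizer of $uz_y$ over $U$ | total cost |
|---|---|---|---|---|
| $(0,0,0,0)$ | $(2,1)$ | 0 | $(2,1)$ | 5 |
| $(1,0,0,0)$ | $(1,2)$ | 0 | $(1,2)$ | 5 |
| $(0,1,0,0)$ | $(-1,1)$ | 1 | $(-2,2)$ | 5 |
| $(0,0,1,0)$ | $(-1,-1)$ | 1 | $(-2,-2)$ | 5 |
| $(0,0,0,1)$ | $(1,-1)$ | 1 | $(2,-2)$ | 5 |

Hence $V(b)=5$. Each maximizer is unique, so each row requires its own cut, and $\kappa=5$.

More generally, let $U$ be a regular $k$-gon centered at the origin, and place one short residual in the direction of each vertex, all of the same cost. This gives $\kappa=k$ for any $k\ge3$, still with $p=2$.
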